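# A short convergence proof for a self-adaptive method for pseudomonotone equilibrium problems and variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the weak convergence theorem of Yang and Liu for their self-adaptive golden ratio method in a real Hilbert space. The algorithm, its full range of parameters and the hypotheses are unchanged: the problem has a solution, and the bifunction is pseudomonotone, zero on the diagonal, of Lipschitz type, sequentially weakly upper semicontinuous in its first argument, and convex and subdifferentiable in its second. We treat each iteration as an averaged proximal point step with one scalar error, and bound that error by completing a square. Their strong convergence theorem for strongly pseudomonotone bifunctions and their theorems on variational inequalities follow from the same bound.

**Keywords** Equilibrium problem · Pseudomonotone bifunction · Golden ratio algorithm · Variational inequality

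**Mathematics Subject Classification** 65J15 · 90C33 · 90C25

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\times C\to\mathbb R$. The equilibrium problem asks for a point $x^*\in C$ with

$$f(x^*,y)\ge 0,\quad \forall y\in C. \tag{1}$$

We write $EP(f)$ for the set of such points. The problem goes back to Ky Fan [1] and includes variational inequalities, saddle point problems and Nash equilibria [2].

The extragradient method for (1) solves two strongly convex programs at each iteration [3]. Malitsky's golden ratio algorithm [4], adapted to (1) by Vinh [5], solves only one:

$$x_n=(1-\delta)y_n+\delta x_{n-1},\qquad y_{n+1}=\operatorname*{argmin}_{y\in C}\Big\{\lambda_n f(y_n,y)+\tfrac12\|x_n-y\|^2\Big\}. \tag{2}$$

Vinh proved weak convergence for $\delta=(\sqrt5-1)/2$ and a constant step size that depends on the Lipschitz-type constants of $f$. For the same $\delta$, Hieu, Strodiot and Muu [6] gave a step size rule that does not use these constants. Yang and Liu [7] gave such a rule for a whole interval of values of $\delta$, and a modified method appears in [8]. For monotone variational inequalities in finite dimensions, the value $\delta=1/2$ is treated in [9,10]. In that setting Soe, Tam and Vetrivel [11] recently obtained the sharp range $1/3<\delta<1$, with constant steps or with a different adaptive rule.

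In this paper we simplify the proof of the main result of Yang and Liu, the weak convergence theorem [7, Theorem 3.1]. The descent inequalities in [4–7,10,11] are derived in a common way. One adds two proximal inequalities, converts inner products into squared distances, and eliminates the distance from $y_{n+1}$ to a solution by a further identity. One must then control the signs of the coefficients that remain.

We instead estimate the single number $-\lambda_nf(y_n,y_{n+1})$ first. It measures how far the step is from satisfying the basic inequality of an exact proximal point step. Up to a telescoping term, it is at most a fixed multiple of $\|y_{n+1}-x_n\|^2$, and the averaging in (2) gains a larger multiple of the same quantity. One difference of squares then gives the descent inequality. One further observation shows both that the weak cluster points are solutions and that there is only one of them. Remark 3.2 lists the steps of the earlier proofs that become unnecessary.

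Our contribution is this decomposition of the proof, and its ingredients have earlier sources.

- Testing the previous proximal inequality at $y_{n+1}$, and the form of the Lyapunov function, are due to Malitsky [4].
- The constant $1/(2-\theta)$ in Lemma 3.1 occurs in [7], and the relation between increments in (6) is also used in [11].
- Identifying cluster points from the descent inequality at an arbitrary test point is done in [6].
- Comparing an error with the length of the step is the viewpoint of Solodov and Svaiter [12].
- The uniqueness of the cluster point is the usual argument behind Opial's lemma [13].

Section 2 states the hypotheses and the proximal inequality. Section 3 recalls the algorithm and proves its convergence. Section 4 deals with variational inequalities.

## 2 Preliminaries

**Definition 2.1** The bifunction $f$ is *pseudomonotone* on $C$ if, for all $x,y\in C$,
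$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le0.$$
It is *strongly pseudomonotone* on $C$ if there is $\gamma>0$ such that, for all $x,y\in C$,
$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\gamma\|x-y\|^2.$$

We use the hypotheses of [7], with the same labels.

- $(C1)$ $f$ is pseudomonotone on $C$ and vanishes on the diagonal of $C\times C$.
- $(C1')$ $f$ is strongly pseudomonotone on $C$ and vanishes on the diagonal of $C\times C$.
- $(C2)$ There are $c_1,c_2>0$ such that, for all $x,y,z\in C$,
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2.$$
- $(C3)$ For each $x\in C$, the function $f(x,\cdot)$ is convex and has a subgradient at every point of $C$.
- $(C4)$ If $z_n\in C$ and $z_n\rightharpoonup z$, then $\limsup_n f(z_n,y)\le f(z,y)$ for all $y\in C$.

Under $(C3)$, the function $f(x,\cdot)$ is a supremum of continuous affine functions on $C$, and so is lower semicontinuous. The minimizer in (2) therefore exists and is unique [14]. We need only its standard optimality condition.

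**Lemma 2.1** *Let $g:C\to\mathbb R$ be convex, let $x\in H$, and let $p$ minimize $g+\frac12\|\cdot-x\|^2$ over $C$. Then $\langle p-x,p-y\rangle\le g(y)-g(p)$ for all $y\in C$.*

*Proof* For $t\in(0,1]$, comparing $p$ with $p+t(y-p)$ and using convexity gives
$$0\le t\big(g(y)-g(p)\big)+t\langle p-x,y-p\rangle+\tfrac{t^2}{2}\|y-p\|^2 .$$
Divide by $t$ and let $t\to0$. □

## 3 Algorithm and its convergence

**Algorithm 3.1** (Yang and Liu [7])

**(Step 0)** Take $\lambda_1>0$, $x_0,y_0,y_1\in C$, $\alpha,\mu\in(0,1)$, $\theta\in(0,1]$ and $\delta$ with
$$\frac{\sqrt{1+4\left(\frac{\alpha}{2-\theta}+1-\alpha\right)}-1}{2}<\delta<1 .$$
Put $n=1$.

**(Step 1)** Obtain $x_n$ and $y_{n+1}$ from (2). Stop if $y_{n+1}=x_n=y_n$.

**(Step 2)** With $D_n=f(y_{n-1},y_{n+1})-f(y_{n-1},y_n)-f(y_n,y_{n+1})$, put

$$\lambda_{n+1}=\begin{cases}\min\left\{\dfrac{\alpha\mu\theta\left(\|y_n-y_{n-1}\|^2+\|y_{n+1}-y_n\|^2\right)}{4\delta D_n},\ \lambda_n\right\}, & D_n>0,\\[2mm] \lambda_n, & D_n\le0.\end{cases} \tag{3}$$

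Increase $n$ by one and go to Step 1.

The lower bound on $\delta$ says that $\delta(1+\delta)>\frac{\alpha}{2-\theta}+1-\alpha$. Since $\frac1{2-\theta}\le1$, it implies

$$\varepsilon:=\delta(1+\delta)-\frac1{2-\theta}>0. \tag{4}$$

Throughout, we write $v_n=y_{n+1}-x_n$. Lemma 2.1 applied to (2) gives

$$\langle v_n,y_{n+1}-y\rangle\le\lambda_nf(y_n,y)-\lambda_nf(y_n,y_{n+1}),\quad\forall y\in C. \tag{5}$$

**Remark 3.1** If the algorithm stops, then (5) and $f(y_n,y_n)=0$ show that $y_n\in EP(f)$. As in [7], the convergence statements concern infinite sequences.

The next lemma bounds the last term of (5). It involves neither monotonicity nor a solution of (1).

**Lemma 3.1** *Under $(C2)$ and $(C3)$, the step sizes decrease to a limit $\lambda>0$, and there are numbers $m_n\ge0$ such that, for all large $n$,*
$$-2\delta\lambda_nf(y_n,y_{n+1})\le\frac{\|v_n\|^2}{2-\theta}+m_{n-1}-m_n .$$

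*Proof* By $(C2)$, the quotient in (3) is at least $\alpha\mu\theta/(4\delta\max\{c_1,c_2\})$ whenever $D_n>0$. Hence the nonincreasing sequence $\{\lambda_n\}$ has a limit $\lambda>0$, and the ratios $r_n=\lambda_n/\lambda_{n-1}\in(0,1]$ tend to $1$.

Put $s_n=y_{n+1}-y_n$ and $m_n=\frac\theta2r_n\|s_n\|^2$. By (2),

$$\delta v_{n-1}=y_n-x_n=v_n-s_n. \tag{6}$$

Since $\alpha\mu<1$, we have $\alpha\mu/r_{n+1}\le\min\{r_{n-1},r_n\}$ for large $n$. For such $n$, whatever the sign of $D_n$, rule (3) gives

$$2\delta\lambda_nD_n\le\frac{\alpha\mu\theta}{2r_{n+1}}\big(\|s_{n-1}\|^2+\|s_n\|^2\big)\le m_{n-1}+m_n. \tag{7}$$

Inequality (5) at index $n-1$, with $y=y_{n+1}$, reads
$$-f(y_n,y_{n+1})\le D_n+\langle v_{n-1},s_n\rangle/\lambda_{n-1}.$$
Multiplying by $2\delta\lambda_n$ and using (6) and (7), we obtain
$$\begin{aligned}-2\delta\lambda_nf(y_n,y_{n+1})&\le m_{n-1}+m_n+2r_n\langle v_n-s_n,s_n\rangle\\&=m_{n-1}-m_n+r_n\big[\,2\langle v_n,s_n\rangle-(2-\theta)\|s_n\|^2\,\big].\end{aligned}$$
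The bracket is at most $\|v_n\|^2/(2-\theta)$, because $\|v_n-(2-\theta)s_n\|^2\ge0$. As $0<r_n\le1$, the lemma follows. □

**Theorem 3.1** ([7, Theorem 3.1]) *Let $(C1)$–$(C4)$ hold and let $EP(f)\ne\emptyset$. Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 3.1 converge weakly to the same point of $EP(f)$.*

*Proof* Let $y\in C$. Since $x_n=y_{n+1}-v_n$ and $x_{n+1}=y_{n+1}-\delta v_n$,
$$\frac{\delta}{1-\delta}\big(\|x_{n+1}-y\|^2-\|x_n-y\|^2\big)=2\delta\langle v_n,y_{n+1}-y\rangle-\delta(1+\delta)\|v_n\|^2 .$$
Bound the inner product by (5) and Lemma 3.1. With $a_n(y)=\frac{\delta}{1-\delta}\|x_n-y\|^2+m_{n-1}\ge0$, this gives, for all large $n$,

$$a_{n+1}(y)-a_n(y)+\varepsilon\|v_n\|^2\le2\delta\lambda_nf(y_n,y). \tag{8}$$

If $u\in EP(f)$, then $f(y_n,u)\le0$ by pseudomonotonicity. So (8) shows that $\{a_n(u)\}$ is eventually nonincreasing, hence convergent, and that $v_n\to0$. It follows that $\{x_n\}$ and $\{y_n\}$ are bounded and have the same weak cluster points. These lie in $C$, which is weakly closed.

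Now observe that $a_n(y)-a_n(u)$ is an affine function of $x_n$:

$$a_n(y)-a_n(u)=\frac{\delta}{1-\delta}\big(2\langle x_n,u-y\rangle+\|y\|^2-\|u\|^2\big). \tag{9}$$

Since $\{a_n(u)\}$ converges and $x_{n+1}-x_n=(1-\delta)v_n\to0$, we get $a_{n+1}(y)-a_n(y)\to0$. Then (8) and $\lambda_n\to\lambda>0$ yield

$$\liminf_{n\to\infty}f(y_n,y)\ge0,\quad\forall y\in C. \tag{10}$$

By (10) and $(C4)$, every weak cluster point belongs to $EP(f)$.

If $p$ and $q$ are weak cluster points, then both $\{a_n(p)\}$ and $\{a_n(q)\}$ converge. By (9), so does $\{\langle x_n,p-q\rangle\}$. Its limit equals both $\langle p,p-q\rangle$ and $\langle q,p-q\rangle$, whence $p=q$. The two bounded sequences thus have a single weak cluster point, and they converge weakly to it. □

**Remark 3.2** The following parts of the original proof are no longer needed.

1. In [7, (18)–(26)], two inner products are expanded into six squared norms. The term $\|y_{n+1}-u\|^2$ is then eliminated by an identity for affine combinations, and $\|x_n-y_n\|^2$ is expanded again in order to apply Young's inequality. Neither term appears above. Also, the ratio $r_n$ multiplies a single bracket and is discarded by $r_n\le1$.
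2. In [7, (29)–(32)], cluster points are identified by a second estimate based on $(C2)$. Above, $(C2)$ is used only to bound the step sizes from below.
3. Four differences of iterates are shown to vanish in [7, (28)], and likewise in [6, (17)–(20)]. Because of (9), the limit $v_n\to0$ suffices here, and the proof of the theorem uses no property of $m_n$ beyond those stated in Lemma 3.1.
4. Opial's strict inequality, used in [7, (34)], is replaced by a second use of (9).

Strong pseudomonotonicity gives convergence in norm, without $(C4)$.

**Theorem 3.2** ([7, Theorem 3.2]) *Let $(C1')$, $(C2)$ and $(C3)$ hold and let $EP(f)\neq\emptyset$. Then (1) has exactly one solution, and $\{x_n\}$ and $\{y_n\}$ converge strongly to it.*

*Proof* The derivation of (8) did not use $(C4)$. For any $u\in EP(f)$ we have $f(y_n,u)\le-\gamma\|y_n-u\|^2$, so for large $n$
$$\varepsilon\|v_n\|^2+2\delta\lambda\gamma\|y_n-u\|^2\le a_n(u)-a_{n+1}(u).$$
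The left side is therefore summable. Thus $y_n\to u$ and $x_n=y_{n+1}-v_n\to u$. Since $u$ was an arbitrary solution, it is the only one. □

**Remark 3.3** The proofs use the parameters only through $0<\delta<1$, $0<\alpha\mu<1$, $0<\theta<2$ and (4). Both theorems therefore remain true if $\delta\in(0,1)$ and the product $\alpha\mu\theta$ in (3) is replaced by any $\kappa$ with
$$0<\kappa<2-\frac1{\delta(1+\delta)} .$$
To see this, take $\theta$ strictly between $\kappa$ and this upper bound, and put $\alpha\mu=\kappa/\theta$. For $\delta=(\sqrt5-1)/2$ this is the step size rule of [6]. For larger $\delta$ it admits values $\kappa>1$, which Step 0 excludes.

## 4 The case of variational inequalities

Let $F:C\to H$ and $f(x,y)=\langle F(x),y-x\rangle$. Then (1) is the variational inequality for $F$ on $C$, with solution set $VI(F,C)$. We call $F$ (strongly) pseudomonotone when $f$ is. In Algorithm 3.1 we now have
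$$y_{n+1}=P_C\big(x_n-\lambda_nF(y_n)\big),\qquad D_n=\langle F(y_{n-1})-F(y_n),y_{n+1}-y_n\rangle,$$
where $P_C$ is the metric projection. This is [7, Algorithm 4.1], which also stops when $F(y_n)=0$, in which case $y_n$ is a solution. The next theorem contains [7, Theorems 4.1–4.3].

**Theorem 4.1** *Let $F$ be pseudomonotone and $L$-Lipschitz continuous on $C$, and let $VI(F,C)\ne\emptyset$.*

1. *If $F$ is sequentially weak-to-weak continuous on $C$, then $\{x_n\}$ and $\{y_n\}$ converge weakly to the same point of $VI(F,C)$. If $\dim H<\infty$, this continuity is automatic and the convergence is in norm.*
2. *If $F$ is strongly pseudomonotone on $C$, then both sequences converge strongly to the unique solution.*

*Proof* Conditions $(C1)$ and $(C3)$ are immediate. Condition $(C2)$ holds with $c_1=c_2=L/2$, because its left side equals $\langle F(x)-F(y),z-y\rangle$. Part 2 is thus a case of Theorem 3.2.

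For part 1, recall that $(C4)$ served only to deduce from (10) that weak cluster points are solutions. We replace it by a segment argument in the manner of Minty [15].

Let $y_{n_k}\rightharpoonup p$, and suppose that $\langle F(p),z-p\rangle<0$ for some $z\in C$. By continuity, there is $t\in(0,1)$ such that $w=p+t(z-p)$ satisfies $\langle F(w),z-p\rangle<0$. Then
$$f(w,y_{n_k})\to-t\langle F(w),z-p\rangle>0,$$
so pseudomonotonicity gives $f(y_{n_k},w)\le0$ for large $k$. For these $k$,
$$f(y_{n_k},z)=f(y_{n_k},w)+\langle F(y_{n_k}),z-w\rangle\le\langle F(y_{n_k}),z-w\rangle .$$
The right side tends to $(1-t)\langle F(p),z-p\rangle<0$, which contradicts (10). □

**Remark 4.1** With $\kappa$ as in Remark 3.3, the step sizes are constant if $2\delta\lambda_1L\le\kappa$. Theorem 4.1 therefore also holds for every constant step $\lambda>0$ with $2\delta\lambda L<2-\frac1{\delta(1+\delta)}$. For $\delta\ge\sqrt2-1$, this is the bound obtained in [11, Theorem 2.3] for monotone problems in finite dimensions. For $1/3<\delta<\sqrt2-1$ the bound in [11] is larger, and we do not recover it.

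## 5 Conclusions

We have proved the convergence theorems of Yang and Liu under their hypotheses and for all of their parameters. The weak convergence theorem rests on one bound for $-f(y_n,y_{n+1})$, one difference of squares, and the fact that Lyapunov functions centred at two different points differ by an affine function of $x_n$. The proof also explains the restriction on $\delta$: it ensures that the gain $\delta(1+\delta)$ from averaging exceeds the error constant $1/(2-\theta)$. The algorithm is unchanged, and numerical experiments for it can be found in [7].
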